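# The Backlog Cost of Uncontrollable Queues in Partially-Controllable Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fully controllable network at distance $\varepsilon$ from capacity can be operated with mean backlog $O(1/\varepsilon)$. We ask how much backlog is unavoidable when $d$ queues belong to uncontrollable nodes that use a queue-agnostic policy. We first give an algorithm with mean backlog $\widetilde O(\varepsilon^{-(d+1)})$. On the capacity boundary, its backlog after $T$ slots is $\widetilde O(T^{(d+1)/(d+2)})$. It drops no packets and does not know the uncontrollable policy. Next, we prove lower bounds for all policies. They match the upper bounds for $d=1$ up to logarithmic factors, so a single uncontrollable queue raises the worst-case backlog from $1/\varepsilon$ to $1/\varepsilon^2$. For general $d$, the worst-case exponent of $1/\varepsilon$ lies between $d-6$ and $d+1$.

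## I. Introduction

Many networks contain legacy nodes that the operator cannot reprogram. Liang and Modiano [1] modeled such systems as *partially-controllable networks*. In the simpler of their two scenarios the uncontrollable nodes are *queue-agnostic*: the rates they offer, possibly at random, do not depend on any queue length. The question in [1] is whether such a network can be stabilized. We ask how much backlog stabilization requires.

One might expect the classical answer $O(1/\varepsilon)$, since a queue-agnostic node looks like a random channel. The following example shows otherwise. In each slot, an uncontrollable relay tosses a fair coin. It offers either 6 packets to the destination or 2 packets back to the source. The source can feed the relay 4 packets per slot, but it can serve a second flow only while it is not feeding the relay.

The relay returns the smallest share of its traffic when it is well stocked. While it is fed, its content is a driftless random walk, so losing only $\varepsilon$ of the throughput requires a stock of order $1/\varepsilon$. Serving the second flow drains this stock, and rebuilding it wastes about $1/\varepsilon$ transmissions. The source can afford this only once in $\varepsilon^{-2}$ slots, so the second flow accumulates $\varepsilon^{-2}$ packets.

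In this paper, we determine how far this effect can compound. First, we show that each uncontrollable queue costs at most one factor of $1/\varepsilon$, up to logarithms, however many controllable queues there are. Second, we construct networks in which all but a constant number of them do cost such a factor.

### A. Related Work

In fully controllable networks, MaxWeight [2] has mean backlog $O(1/\varepsilon)$ inside the stability region and backlog $O(\sqrt T)$ on its boundary [3]. A single queue shows that both orders are tight. Minimax versions with explicit parameter dependence are given in [4].

Throughput-optimal overlay routing over fixed underlay paths is studied in [5]–[7]. The Tracking-MaxWeight algorithm of [1] was proposed for general queue-agnostic nodes, and has variants for adversarial [8] and unobservable [9] nodes. The drift computation in [1, Appendix A] yields backlog $O(\sqrt T)$, on the premise that from some time on no queue is short of packets. Our Theorem 2 shows that, without this premise, no algorithm satisfies such an estimate. We do not use the theorems of [1].

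Counterexamples to MaxWeight in networks with controlled service dynamics appear in [10], and [11] gives obstructions to low delay as the network grows. We know of no earlier bounds on the best possible exponent of $1/\varepsilon$ in a partially-controllable network.

Several of our tools are borrowed. The contraction property is an instance of an observation of Crandall and Tartar [12]. Planning in frames with safety stocks is familiar from discrete-review policies [13]. We use Marton's coupling [14] as a control policy. Bounding a subadditive quantity by cutting a path and reassembling half of it is an idea of Burago [15], also used by Tran and Yu [16]. Their setting is periodic. Queues have boundaries, and our induction over the boundaries is what produces the exponent $d+1$. Finally, counter machines have been embedded in priority networks to prove undecidability [17]. We embed one using only queue-agnostic nodes, to obtain a quantitative bound.

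### B. Our Contributions

The results are summarized below, where $\widetilde O$ hides logarithmic factors.

| | Backlog within $T$ slots | Mean backlog at slack $\varepsilon$ |
|---|---|---|
| Every network, $d\ge1$ (Theorem 1) | $\widetilde O(T^{(d+1)/(d+2)})$ | $\widetilde O(\varepsilon^{-(d+1)})$ |
| One fixed network, $d$ odd (Theorem 2) | $\Omega(T^{(d+3)/(d+5)})$ | $\Omega(\varepsilon^{-(d+3)/2})$ |
| Worst-case statistics, $d\ge7$ (Theorem 3) | $\Omega(T^{(d-6)/(d-5)})$ | $\Omega(\varepsilon^{-(d-6)})$ |

The upper bounds are attained by a learning algorithm. The lower bounds hold even for a controller that knows all statistics, sees all queues and has unlimited computing power. The cost therefore comes from the lack of control itself.

## II. System Model

We use the model of [1] with i.i.d. network events. There are $n$ queues, one for each node and each flow that the node can buffer. Packets leave when they reach their destination. The set of queues at uncontrollable nodes is $\mathcal U$, and $d=|\mathcal U|\ge1$. The queue length vector is $Q(t)$, with $Q(0)=0$, and $\|\cdot\|$ is the $\ell_1$ norm. Slot $t$ proceeds as follows.

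1. The controller observes the network event $\omega_t$, which specifies arrivals and channel states.
2. It chooses offered rates $\alpha_t$ for the controllable nodes from a finite set $\mathcal F_{\omega_t}$. This set is closed under decreasing any rate.
3. The uncontrollable nodes draw offered rates $f^u_t$ from a distribution that depends only on $\omega_t$. The controller then observes $f^u_t$.
4. Each queue transmits from the backlog it held at the start of the slot. If this is insufficient, it fills its offered links in a fixed order. Transmitted packets and new arrivals then join their queues.

Rates and arrivals are nonnegative integers. The pairs $\zeta_t=(\omega_t,f^u_t)$ are i.i.d. with law $\mu$ on a finite set $\mathcal Z$. We write the dynamics as
$$Q(t+1)=F(Q(t),\alpha_t,\zeta_t).$$
Let the integer $M\ge1$ bound the total arrivals plus twice the total offered rate in a slot. Then $\|Q(t+1)-Q(t)\|\le M$, and a queue holding at least $M$ packets sends everything it offers. The letters $C$ and $c$ denote positive constants that depend only on $n$, $M$ and $|\mathcal Z|$.

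A policy may be randomized and may use the whole history. We measure it by
$$P(T)=\max_{t\le T}\mathbb E\|Q(t)\|,\qquad \overline Q=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|Q(t)\|.$$

**Definition 1.** A network is *stabilizable* if some policy achieves rate stability, that is, $\mathbb E\|Q(t)\|/t\to0$. It has *slack* $\varepsilon$ if it is stabilizable after an independent Bernoulli($\varepsilon$) arrival stream is added to every queue, with everything else unchanged.

## III. Upper Bound on Backlog

The map $F$ also makes sense for real queue lengths. For a set $S$ of queues, let $F^S$ be the modified dynamics in which queues outside $S$ always send everything they offer and may become negative. Its state space is $\{x\in\mathbb R^n:x_i\ge0\text{ for }i\in S\}$. When $S$ contains all queues, $F^S=F$.

**Lemma 1.** For fixed $\alpha$ and $\zeta$, we have $\|(F^Sx-F^Sy)^+\|\le\|(x-y)^+\|$. In particular, $F^S$ is monotone and $\|F^Sx-F^Sy\|\le\|x-y\|$.

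*Proof.* Adding $h\ge0$ to a queue increases the amounts it sends on its links, and the amount it retains, by nonnegative numbers with sum $h$. So $F^S$ is monotone, and the total of $F^Sx$ grows by at most $h$. Hence
$$\|(F^Sx-F^Sy)^+\|\le\|F^S(x\vee y)-F^Sy\|\le\|(x-y)^+\|.\qquad\blacksquare$$

The controller can maintain a simulated state $X(t)\ge0$, called a *shadow*. The shadow is updated by $F$ with the same $\alpha_t$ and $\zeta_t$ as the real network, but it may be reset at will. Define the cost of a reset from $x$ to $x'$ as $\|(x-x')^+\|$. By Lemma 1,
$$\|(Q(t)-X(t))^+\|\le\text{total cost of the resets up to time }t.\tag{1}$$

### A. Shadow Planning Algorithm

The algorithm works in frames. For a frame of length $L$, let $x_L$ be the state with $ML$ packets in each controllable queue and none in $\mathcal U$. The algorithm starts the shadow at $x_L$ and tries to bring it back to $x_L$.

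**Algorithm 1 (Shadow Planning).** For a frame of length $L$ that starts in slot $\tau$:

1. Reset the shadow to $x_L$. Let $\hat\mu$ be the empirical law of $\zeta_0,\dots,\zeta_{\tau-1}$. If $\tau=0$, idle throughout the frame.
2. Set $\hat v_0(x)=\|x-x_L\|$, and for $0\le r<L$ compute
$$\hat v_{r+1}(x)=\min_{\alpha(\cdot)}\sum_{\zeta=(\omega,f^u)}\hat\mu(\zeta)\,\hat v_r\big(F(x,\alpha(\omega),\zeta)\big).\tag{2}$$
The minimum is over rules that assign an action $\alpha(\omega)\in\mathcal F_\omega$ to each $\omega$.
3. When $r+1$ slots remain, apply a minimizing rule for $x=X(t)$ to both the shadow and the real network.

We use two settings. With *growing frames*, $L=\lceil(\tau+1)^{(d+1)/(d+2)}\rceil$. With *fixed frames*, a slack $\varepsilon\le1/2$ is given and
$$L=\Big\lceil C\big(\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}\big)^{d+1}\Big\rceil$$
for a sufficiently large $C$. In this second setting, the controller adds Bernoulli($\varepsilon$) dummy arrivals to each shadow queue and treats them as part of $\omega_t$. The parameters $M$ and $\mathcal Z$ are enlarged accordingly.

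### B. Performance of Shadow Planning

**Theorem 1.** Shadow Planning has the following guarantees.

- **(Backlog Growth)** If the network is stabilizable, growing frames give, for all $T\ge2$,
$$P(T)\le C\,T^{(d+1)/(d+2)}\sqrt{\log T}.$$
- **(Mean Backlog)** If the network has slack $\varepsilon\le1/2$, fixed frames give
$$\overline Q\le C\,\varepsilon^{-(d+1)}\log^{(d+1)/2}(1/\varepsilon).$$

*Proof.* Stabilizability says only that the best reset cost per slot tends to zero as frames grow. We show that it does so at rate $\widetilde O(L^{-1/(d+1)})$, by turning a plan for $2L$ slots into a plan for $L$ slots with about half the cost. Both bounds follow from this rate. See Appendix A. $\blacksquare$

The exponents depend only on $d$, and the constants do not depend on $\mu$. No mixing or reachability assumption is made.

**Complexity of Shadow Planning.** Recursion (2) is needed at $O(L(2ML+1)^n)$ pairs $(r,x)$. This is polynomial in $L$ for a given network, but exponential in $n$. The algorithm shows what is achievable and is not meant for large networks.

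## IV. Lower Bounds on Backlog

### A. A Fixed Network

Let $d=2m-1$. The *relay network* has a controllable source, a destination and $d$ uncontrollable relays. In each slot, each relay independently offers either 6 packets to the destination or 2 packets to the source, with equal probability. Level 1 consists of one relay. Each level $k=2,\dots,m$ consists of an ordered pair of relays.

With probability $1-\varepsilon$, the source receives $3d$ packets of flow 1 and one packet each of flows 2 and 3. Otherwise it receives nothing. The source chooses a *mode* $j\in\{1,\dots,m+1\}$ and offers at most the following rates.

- Relays of level $k<j$ receive nothing. All other relays are *fed* with flow 1.
- If $j=1$, the level-1 relay receives 4 packets. A pair of level $k\ge2$ receives $(5,3)$ if $j<k$, and $(3,5)$ if $j=k$.
- A direct link to the destination carries 3 packets of flow 1 for each relay that is not fed.
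- The direct link also carries 2 packets of flow 2 if $j=m+1$, and 2 packets of flow 3 otherwise.

**Theorem 2.** The relay network has the following properties.

- **(Backlog Growth)** For $\varepsilon=0$ it is stabilizable, and every policy has $P(T)\ge c\,T^{(d+3)/(d+5)}$ for all $T\ge1$.
- **(Mean Backlog)** For small $\varepsilon>0$ it has slack $\varepsilon/2$, and every policy has $\overline Q\ge c\,\varepsilon^{-(d+3)/2}$.

*Proof.* A level can gain packets on average only by wasting throughput, so it is rarely emptied and refilled. This forces the next level to swing further by a factor of order $1/\varepsilon$. See Appendix C. $\blacksquare$

For $d=1$, Theorems 1 and 2 give the tight orders $T^{2/3}$ and $\varepsilon^{-2}$, up to logarithms.

### B. Worst-Case Network Statistics

The relay network spends two queues on each further factor of $1/\varepsilon$. One queue suffices if, as usual in minimax bounds, the law of $\omega_t$ may depend on $T$ or $\varepsilon$. Theorem 1 is uniform in this law, so the two results are directly comparable.

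**Theorem 3.** For each $d\ge7$ there is a network with two flows and $d$ uncontrollable queues, whose topology, action sets and uncontrollable policy are fixed, with the following properties.

- **(Backlog Growth)** For each $T\ge2$, some law of $\omega_t$ makes it stabilizable while every policy has $P(T)\ge c\,T^{(d-6)/(d-5)}$.
- **(Mean Backlog)** For each small $\varepsilon>0$, some law of $\omega_t$ gives it slack $\varepsilon$ while every policy has $\overline Q\ge c\,\varepsilon^{-(d-6)}$.

*Proof.* The uncontrollable queues act as the counters of a machine, and breaking a rule of the machine wastes throughput. Serving the second flow wears the counters down. A counter can be refilled only when it is empty, and only to a fraction $\delta$ of the next counter. The counters must therefore grow geometrically with ratio about $1/\delta$. See Appendix D. $\blacksquare$

## V. Conclusions

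We showed that queue-agnostic nodes change the order of the optimal backlog. The worst-case exponent of $1/\varepsilon$ is 2 with one uncontrollable queue, and $d+O(1)$ with $d$ of them. We have not determined the additive constant. For a fixed network whose load tends to capacity, our bounds leave the largest exponent between $(d+3)/2$ and $d+1$ for odd $d$.

## Appendix A: Proof to Theorem 1

For real $t\ge0$ and states $x,y$ of $F^S$, define the *steering cost*
$$J^S_t(x,y)=\min_{\text{policies}}\mathbb E\|X(\lfloor t\rfloor)-y\|,$$
where $X$ follows $F^S$ from $X(0)=x$ without resets. The minimum is attained by a deterministic policy. We use four properties.

- **(J1)** $J^S_t$ is 1-Lipschitz in each of $x$ and $y$, and $J^S_t(x,y)\le\|x-y\|+Mt$.
- **(J2)** $J^S_{t+t'}(x,z)\le J^S_t(x,y)+J^S_{t'}(y,z)+M$.
- **(J3)** Adding to both $x$ and $y$ a vector that vanishes on $S$ does not change $J^S_t(x,y)$.
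- **(J4)** If $i\in S$ and $x_i\ge Mt$, then $J^S_t(x,y)=J_t^{S\setminus\{i\}}(x,y)$.

Property (J1) follows from Lemma 1 and the definition of $M$. For (J2), run the first policy, then run the second as if the state were $y$, and apply Lemma 1. The term $M$ accounts for rounding. Property (J3) is immediate. In (J4), queue $i$ never runs short.

Let $V_L=J^{\mathcal U}_L(0,0)$. The main estimate is the following.

**Lemma 2.** If the network is stabilizable, then $V_L\le C L^{d/(d+1)}\sqrt{\log(2L)}$ for all integers $L\ge1$.

*Proof.* See Appendix B. $\blacksquare$

**Cost of a frame.** Let $\Gamma\le ML$ be the distance of the shadow from $x_L$ at the end of a frame. Let $v_r$ be defined by (2) with $\mu$ in place of $\hat\mu$. By (J4) and (J3), $v_L(x_L)=V_L$.

By Lemma 1, all $v_r$ and $\hat v_r$ are 1-Lipschitz. Exchanging $\mu$ and $\hat\mu$ therefore changes the sum in (2) by at most $M\|\hat\mu-\mu\|$, for any rule. By induction on $r$, we get $\hat v_L\le v_L+ML\|\hat\mu-\mu\|$. In the same way, the true expected cost of the computed rules is at most $\hat v_L+ML\|\hat\mu-\mu\|$. Hence
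$$\mathbb E[\Gamma\mid\text{history before the frame}]\le V_L+2ML\|\hat\mu-\mu\|.\tag{3}$$

**Growing frames.** We have $\mathbb E\|\hat\mu-\mu\|\le\sqrt{|\mathcal Z|/\tau}$. By (3) and Lemma 2, a frame starting at $\tau\le T$ satisfies
$$\mathbb E[\Gamma]/L\le C(\tau+1)^{-1/(d+2)}\sqrt{\log T}.$$
This also holds for $\tau=0$, where $L=1$. Every slot $t$ of the frame has $t+1\le2(\tau+1)$. Since $x_L$ is nondecreasing from frame to frame, each reset costs at most the preceding $\Gamma$. Also $\|X(T)\|\le CT^{(d+1)/(d+2)}$. So (1) gives
$$\mathbb E\|Q(T)\|\le CT^{(d+1)/(d+2)}+C\sqrt{\log T}\sum_{t=1}^{T}t^{-1/(d+2)},$$
which proves the first claim.

**Fixed frames.** The network with dummy arrivals is stabilizable. Lemma 2 applies to it, and our choice of $L$ gives $V_L\le\varepsilon L/4$. Let $W$ and $W'$ be the values of $\|(Q-x_L)^+\|$ at the start and end of a frame. Let $Q'$ be the state in which the real network would end the frame if it also received the dummy arrivals, under the same actions. By Lemma 1,
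$$W'\le\|(Q'-x_L)^+\|\le W+\Gamma.$$

Suppose $W\ge nML$. Then some queue $i$ starts at least $ML$ above its level in $x_L$. It never runs short, and it ends at or above that level. Adding its $N$ dummy arrivals alone would change only coordinate $i$. By monotonicity, $Q'\ge Q+Ne_i$ at the end of the frame. Therefore $W'\le W+\Gamma-N$, where $N\sim\mathrm{Bin}(L,\varepsilon)$.

If $\|\hat\mu-\mu\|\le\varepsilon/(8M)$, then conditionally on the history we have $\mathbb E\Gamma\le\varepsilon L/2$ and $\mathbb E[\Gamma^2+N^2]\le C\varepsilon L^2$. Whether or not $W\ge nML$, it follows that
$$\mathbb E[W'^2-W^2\mid\text{history}]\le-\varepsilon LW+C\varepsilon L^2.$$
In frame $j$, the condition on $\hat\mu$ fails with probability exponentially small in $j$, and $W,W'\le MLj$. These failures contribute a finite total. Summing over frames shows that the limiting average of $\mathbb EW$ is at most $CL$. Within a frame $\|Q\|\le W+(n+1)ML$, so $\overline Q\le CL$. $\blacksquare$

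## Appendix B: Proof to Lemma 2

Fix $T\ge2$ and put $\Lambda=\sqrt{\log T}$. A *path* is a sequence $z(0),\dots,z(L)$ of states of $F^{\mathcal U}$, with $L\le T$ and with steps of norm at most $M$. For integers $a<b$, let
$$U(a,b)=\{i\in\mathcal U: z_i(t)<M\text{ for some }a\le t<b\}.$$
Call the path *regular* if
$$J^S_{b-a}(z(a),z(b))\le C_0\Lambda\sqrt{b-a}\quad\text{whenever }a<b\text{ and }U(a,b)\subseteq S\subseteq\mathcal U.\tag{4}$$
Subpaths of a regular path are regular. We first show that what a trajectory typically does by chance can be reproduced on purpose.

**Lemma 3.** For a suitable constant $C_0$, the trajectory $X(0)=0,\dots,X(T)$ of $F^{\mathcal U}$ under any deterministic policy is regular with probability at least $1-1/T$.

*Proof.* Fix $a<b$ and the history before slot $a$. Let $E$ be the event that the pair $(X(b),U(a,b))$ takes a given value $(y,B)$, and let $p>0$ be its conditional probability. We claim that for $B\subseteq S\subseteq\mathcal U$,
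$$J^S_{b-a}(X(a),y)\le2M\sqrt{(b-a)\log(1/p)}.\tag{5}$$

Let $\nu$ be the law of $(\zeta_a,\dots,\zeta_{b-1})$ given $E$. Its relative entropy with respect to the product law is $\log(1/p)$. The chain rule writes this as $\sum_t(\kappa_t+\kappa'_t)$, where $\kappa_t$ is the term for $\omega_t$ and $\kappa'_t$ is the term for $f^u_t$.

The controller generates online a fictitious sequence $\tilde\zeta$ with law $\nu$. On seeing $\omega_t$, it draws $\tilde\omega_t$ from its $\nu$-conditional law given the fictitious past, maximally coupled with $\omega_t$. If the two agree, it plays the action that the given policy prescribes for the fictitious history. Otherwise it idles. On seeing $f^u_t$, it draws $\tilde f^u_t$ from its $\nu$-conditional law, maximally coupled with $f^u_t$ if the events agreed. By the Pinsker and Jensen inequalities,
$$\mathbb P[\tilde\zeta_t\ne\zeta_t]\le\sqrt{\kappa_t/2}+\sqrt{\kappa'_t/2}\le\sqrt{\kappa_t+\kappa'_t}.$$

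The fictitious trajectory ends at $y$. It obeys $F^S$, because no queue of $\mathcal U\setminus B$ runs short on $E$. By Lemma 1, its distance from the actual $F^S$-trajectory grows only when $\tilde\zeta_t\ne\zeta_t$, and then by at most $2M$. Cauchy–Schwarz gives (5).

The pair $(X(b),U(a,b))$ has at most $R=2^d(2MT+1)^n$ values. It takes a value with $p<1/(RT^3)$ with probability at most $T^{-3}$. A union bound over $a<b$ completes the proof. $\blacksquare$

Next we show that a regular path can be scaled down. We use the theorem of Stromquist and Woodall [18]: *given $k$ nonatomic probability measures on a compact interval and $\theta\in[0,1]$, some union of at most $k$ intervals has measure $\theta$ under each of them.*

**Lemma 4.** Let $z$ be a regular path of length $L\ge1$. Let $U(0,L)\subseteq S\subseteq\mathcal U$ with $|S|=s\ge1$. Then for every $\theta\in[0,1]$,
$$J^S_{\theta L}(\theta z(0),\theta z(L))\le C\Lambda L^{s/(s+1)}.$$

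*Proof.* We use induction on $s$. Put $h=L^{s/(s+1)}$, so that $\sqrt L\le h\le L$. We may assume $h\ge sM$, since otherwise $L$ is bounded and (J1) suffices.

Write $x_S$ for the restriction of $x$ to $S$. Call an integer time $t$ *low* if $\|z_S(t)\|\le h$. The low times cut $[0,L]$ into *segments*, none of which has a low time in its interior.

**Step 1: scaling one segment.** We show that for every segment $[a,b]$ and every $\theta\in[0,1]$,
$$J^S_{\theta(b-a)}(\theta z(a),\theta z(b))\le C\Lambda h.\tag{6}$$
By (J1) and (J2), removing the first step costs at most $3M$. So we may assume that $a<b$ and that no time in $[a,b)$ is low.

*Case $s=1$.* Let $S=\{i\}$. Here $U(a,b)=\emptyset$, so (4) gives $J^\emptyset_{b-a}(z(a),z(b))\le C_0\Lambda h$. Take a policy attaining this cost, and average over its slots the conditional law of $\alpha_t$ given $\omega_t$. This gives a randomized rule that uses only $\omega_t$. Increments of $F^\emptyset$ do not depend on the state, so the mean increment $v$ of this rule satisfies
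$$\|z(b)-z(a)-(b-a)v\|\le C_0\Lambda h.$$

Run the rule under $F^\emptyset$ for $\lfloor\theta(b-a)\rfloor$ slots from $\theta z(a)$. By Hoeffding's inequality, with probability at least $1-1/T$, the trajectory stays within $C_1\Lambda h$ of the uniform motion from $\theta z(a)$ to $\theta z(b)$. That motion has nonnegative $i$th coordinate.

Now raise the initial $i$th coordinate by $C_1\Lambda h+M$. On the same event queue $i$ never runs short, so $F^S$ agrees with $F^\emptyset$ and the final error is at most $C\Lambda h$. On the complementary event the error is at most $C\Lambda h+2MT$. By (J1), undoing the raise costs at most $C\Lambda h$. This proves (6).

*Case $s\ge2$.* Let $\ell=\lfloor h/(sM)\rfloor$. Cut $[a,b]$ into at most $2L/\ell$ pieces of length at most $\ell$. A piece $[a',b']$ starts at a time that is not low, so $z_i(a')>h/s\ge M\ell$ for some $i\in S$. Hence $U(a',b')\subseteq S\setminus\{i\}$ and $\theta z_i(a')\ge M\theta(b'-a')$. By (J4) and the induction hypothesis,
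$$J^S_{\theta(b'-a')}(\theta z(a'),\theta z(b'))\le C\Lambda\ell^{(s-1)/s}.$$
Summing with (J2) gives $C\Lambda L\ell^{-1/s}\le C\Lambda Lh^{-1/s}=C\Lambda h$. This proves (6).

**Step 2: combining segments.** There may be too many segments to sum (6), so we scale only a bounded number of them. If no time is low, (6) is already the claim. Otherwise, let $a$ and $b$ be the first and last low times. Step 1 handles $[0,a]$ and $[b,L]$. By (J2), it remains to treat $[a,b]$ with $a<b$.

Let $v^\circ$ denote $v$ with its $S$-coordinates set to zero, and put $g_t(v)=J^S_t(0,v^\circ)$. Properties (J1)–(J3) give
$$g_{t+t'}(v+v')\le g_t(v)+g_{t'}(v')+M,\qquad |J^S_t(x,y)-g_t(y-x)|\le\|x_S\|+\|y_S\|.\tag{7}$$
Let $\bar z$ be the linear interpolation of $z$ between consecutive low times. For every real interval $[p,q]\subseteq[a,b]$,
$$g_{q-p}(\bar z(q)-\bar z(p))\le C\Lambda h.\tag{8}$$
To see this, split $[p,q]$ into at most one run of whole segments and at most two fractions of segments. Apply (4) once to the run, and apply (6) to each fraction with the appropriate scaling factor. All endpoints in these estimates have $S$-norm at most $h$, so (7) yields (8).

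Apply the Stromquist–Woodall theorem to the $n+1$ measures on $[a,b]$ with densities proportional to $1$ and to $M+1+\bar z_i'$, for $i=1,\dots,n$. We obtain at most $n+1$ disjoint intervals of total length $\theta(b-a)$, over which the increments of $\bar z$ sum to $\theta(z(b)-z(a))$. By (7) and (8),
$$J^S_{\theta(b-a)}(\theta z(a),\theta z(b))\le g_{\theta(b-a)}\big(\theta(z(b)-z(a))\big)+2h\le C\Lambda h.\qquad\blacksquare$$

We can now prove Lemma 2. Take $T=2L$, and let $X$ be the trajectory of a deterministic policy attaining $V_{2L}$. If $X$ is regular, then Lemma 4 with $S=\mathcal U$ and $\theta=1/2$, together with (J1), gives
$$V_L\le\tfrac12\|X(2L)\|+CL^{d/(d+1)}\sqrt{\log(2L)}.$$
If it is not, we use $V_L\le ML$. Taking expectations and applying Lemma 3,
$$\frac{V_L}{L}\le\frac{V_{2L}}{2L}+CL^{-1/(d+1)}\sqrt{\log(2L)}.\tag{9}$$

Take a stabilizing policy and replace its offered rates by the amounts actually sent. The new policy is feasible, and it produces the same trajectory under $F$ and $F^{\mathcal U}$. Hence $V_L/L\to0$. Summing (9) over $L,2L,4L,\dots$ proves the lemma. $\blacksquare$

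## Appendix C: Proof to Theorem 2

We first give a criterion for stabilizability. A *tour* of length $T$ is a $T$-slot policy for the shadow, with resets at prescribed times to prescribed states. It ends with a reset to its initial state. Its *loss* is the expected total reset cost.

**Lemma 5.** If a network has tours with arbitrarily small loss per slot, then it is stabilizable.

*Proof.* Take tours of lengths $T_j$ whose losses per slot are at most 1 and tend to zero. Let $B_j$ bound the norm of the shadow in tour $j$. Repeat tour $j$ until the elapsed time exceeds $j\sum_{i\le j+1}(B_i+T_i)$, then reset to the start of tour $j+1$. Both $\|X(t)\|$ and the expected total reset cost are $o(t)$, so (1) applies. $\blacksquare$

**Stabilizability.** Let $\varepsilon=0$ and let $q$ be a large integer. Put $\ell_0=0$, $\ell_1=q$ and $\ell_k=2q\ell_{k-1}$ for $k\ge2$. Routine $R_k$ lasts $\ell_k$ slots:

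1. Reset each level-$k$ relay to $h_k=\ell_{k-1}+\lceil\ell_k^{2/3}\rceil$.
2. If $k=1$, use mode 1 for $q$ slots. If $k\ge2$, repeat $q$ times: run $R_{k-1}$, then use mode $k$ for $\ell_{k-1}$ slots.
3. Reset the level-$k$ relays to zero.

The tour has length $T=2\ell_m$. It starts with empty relays and $MT$ packets in each source queue, runs $R_m$, and then uses mode $m+1$ for $\ell_m$ slots.

A relay offers 4 packets per slot on average. Its mean trajectory in $R_k$, ignoring shortages, therefore stays within $\ell_{k-1}$ of $h_k$. By Hoeffding's inequality, every fed relay holds between 6 and $2h_k$ packets at all times, except with probability $\mathrm{poly}(q)e^{-cq^{1/3}}$. On this event each call of $R_k$ resets level $k$ at cost $O(h_k)=o(\ell_k)$. The flow-1 source queue follows a mean-zero random walk, and flows 2 and 3 balance exactly. The loss is $o(T)$ as $q\to\infty$, and Lemma 5 applies.

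**Slack.** Let $0<\varepsilon\le1/(d+1)$, and add arrivals of rate $\varepsilon/2$ to each queue. Use the same initial state and mode sequence, but make only the final reset. The following holds with probability tending to one.

Compare flow 1 with the previous tour using Lemma 1. At time $T/2$, the relays hold at most $(d+1)\varepsilon T/4+o(T)<T/2$ packets. The total amount of flow 1 has grown by at most $(d+1)\varepsilon T/4+o(T)$.

In the second half, each relay drains to at most one packet. The total amount of flow 1 changes by at most $((d+1)\varepsilon/2-3d\varepsilon)T/2+o(T)$. Since $d+1\le3d$, its net growth over the tour is at most $o(T)$. Flows 2 and 3 are served faster than they arrive. So the loss is $o(T)$, and the network has slack $\varepsilon/2$.

**Lemma 6.** Fix a policy and a horizon $T$, and put $\sigma=\varepsilon+(1+\mathbb E\|Q(T)\|)/T$. If $\sigma$ is below a sufficiently small constant, then
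$$\frac1T\sum_{t<T}\mathbb E\|Q(t)\|\ge c\,\sigma^{-(m+1)}.$$

*Proof.* Write $\#[\cdot]$ for the expected number of slots $t<T$ with a given property. Assign to each slot a mode whose rates dominate the chosen action. A *shortfall* occurs if the source sends fewer flow-1 packets on some link than this mode allows.

Suppose a relay holding $x$ packets delivers $G$ and returns $B$. Then $G=\frac34(G+B)+\frac14(G-3B)$, and
$$\tfrac14\mathbb E[G-3B]=\tfrac18\big(\min(x,6)-3\min(x,2)\big).$$
This is at most $-1/8$ for $1\le x\le5$, and zero otherwise. In every mode, the direct flow-1 rate plus $3/4$ of the rate into the relays equals $3d$. Relays cannot send more than they have received. Hence the expected number of flow-1 deliveries is at most
$$3dT-\tfrac34\#[\text{shortfall}]-\tfrac18\#[\text{some relay holds 1 to 5 packets}].$$
The expected arrivals are $3d(1-\varepsilon)T$, so both counts are at most $C\sigma T$.

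Call a slot *bad* if it has no arrivals, a shortfall, a relay holding 1 to 5 packets, or an empty relay that is fed. Otherwise call it *good*. An empty relay fed without shortfall holds 3 to 5 packets in the next slot. Thus $\#[\text{bad}]\le C\sigma T$. Whether a slot is bad is determined before the relays toss their coins. All drifts below are conditional on the information available at that moment.

Let $x_1$ be the content of the level-1 relay, and $(x_k,x'_k)$ the contents of the level-$k$ pair. Put $s_1=x_1$ and $s_k=x_k+x'_k$ for $2\le k\le m$. Let $x_{m+1}$ and $x'_{m+1}$ be the backlogs of flows 2 and 3. We make four estimates.

*(i) Unfed levels are usually empty.* In a good slot, $s_k$ has zero drift if the mode is at most $k$. If the mode exceeds $k$, then $s_k$ stays at zero or falls by at least 2. Since $s_k(T)\ge0$,
$$\#[\text{mode}>k,\ s_k>0]\le C\sigma T.$$

*(ii) Mode 1 is frequent.* Let $T_k=\#[\text{mode}\le k]$. For $2\le k\le m+1$, the drift of $x'_k$ in a good slot is at least $-1$ in modes below $k$, and is $+1$ in mode $k$. Higher modes are covered by (i). Hence $\mathbb Ex'_k(T)\ge T_k-2T_{k-1}-C\sigma T$. Since $\mathbb Ex'_k(T)\le\sigma T$ and $T_{m+1}=T$,
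$$T_1\ge2^{-m}T-C\sigma T.$$

*(iii) The first relay is usually large in mode 1.* For $r\ge10$, let $\phi(x)=re^{-x/r}$, which is decreasing and 1-Lipschitz on $[0,\infty)$. In a good slot of mode 1, $x_1$ moves by $\pm2$ with equal probability. The drift of $\phi(x_1)$ is then at least $(2/r)e^{-x_1/r}$. In other modes, $\phi(x_1)$ cannot decrease. Since $\phi(x_1(T))\le\phi(0)$,
$$\#[\text{mode }1,\ x_1\le r]\le Cr\sigma T.$$

*(iv) A large level forces a larger one.* For $2\le k\le m+1$ and $r,r'\ge10$, we claim that
$$\#[s_{k-1}\ge r',\ x_k\le r]\le C(1+r/r')\sigma T.$$
An *active period* begins when $s_{k-1}$ reaches at least $r'$, and ends when it next equals zero. The increments of $s_{k-1}$ over inactive slots sum to at least $r'$ times the number of periods. Its drift in good slots is nonpositive. So the expected number of periods is at most $C\sigma T/r'$.

By (i), all but an expected $C\sigma T$ active slots are good and have mode below $k$. In these slots, the increment of $x_k$ has mean 1, second moment at most 5, and absolute value at most 3. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, the drift of $\phi(x_k)$ is at most $-\frac12e^{-x_k/r}$. But $\phi(x_k)$ has a net fall of at most $r$ over each period. Summing over active slots proves the claim.

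Finally, set $r_k=(\eta/\sigma)^k$, where $\eta$ is a small constant and $\sigma\le\eta/10$. Apply (iii) with $r=r_1$, and (iv) with $(r',r)=(r_{k-1},r_k)$. A mode-1 slot outside all the exceptional sets has $x_1>r_1$, hence $x_2>r_2$, and so on. By (ii),
$$\#[x_{m+1}>r_{m+1}]\ge(2^{-m}-C\eta)T\ge2^{-m-1}T.\qquad\blacksquare$$

For $\varepsilon=0$ we have $P(T)\ge1$, so $\sigma\le2P(T)/T$. Lemma 6 shows that either $P(T)\ge cT$ or $P(T)\ge c(T/P(T))^{m+1}$. In both cases $P(T)\ge cT^{(m+1)/(m+2)}$.

For $\varepsilon>0$ we may assume $\overline Q<\infty$. Then $\sigma\to\varepsilon$ along a subsequence of horizons, and Lemma 6 gives $\overline Q\ge c\varepsilon^{-(m+1)}$. Since $m+1=(d+3)/2$, the theorem follows. $\blacksquare$

## Appendix D: Proof to Theorem 3

### A. A Counter Machine

Put $K=d-3$, $\rho=1/(2K^2)$ and $A=32/\rho$. Let $\delta=1/q$ for an integer $q\ge2$. Constants in this appendix depend only on $d$.

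The machine has nonnegative counters $y=(y_0,\dots,y_K)$. For $4\le k\le K$, define
$$Y_k=\{0,\dots,k-2\}\setminus\{k-3\},\qquad v_k=\sum_{i\in Y_k}e_i-e_k.$$
An instruction may be executed only when its guard holds. Its effect may depend on a fresh coin $\beta\sim\text{Bernoulli}(\delta)$.

| Instruction | Guard | Effect $\Delta$ |
|---|---|---|
| WORK | $y_0=0$, and $y_j\ge A$ for $3\le j<K$ | $-\beta\sum_{3\le j<K}e_j$ |
| DROP$_j$, $3\le j<K$ | $y_0=y_{j-1}=0$ and $y_j\ge1$ | $-e_j$ |
| OUT$_k$, $4\le k\le K$ | $y_{k-3}=y_{k-1}=0$ and $y_k\ge1$ | $v_k$ |
| IN$_k$, $4\le k\le K$ | $y_{k-3}=0$, and $y_i\ge1$ for $i\in Y_k$ | $-v_k+\beta e_{k-1}$ |

We number the instructions by distinct elements of $\{1,\dots,A\}$. OUT$_k$ parks counter $k$ in the lower counters. IN$_k$ brings it back and slowly refills counter $k-1$.

To undo the parking, let $\Pi_ky=y-(\min_{i\in Y_k}y_i)v_k$. Define $y^{(K)}=y$, then $y^{(k-1)}=\Pi_ky^{(k)}$ for $k=K,\dots,4$, and finally $y^{(2)}=y^{(3)}$. Put
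$$G_k(y)=y^{(k-2)}_{k-1}-\delta y^{(k)}_k,\qquad\Phi(y)=\sum_{k=4}^K\psi(G_k(y)),$$
where $\psi(0)=0$ and $\psi'(g)=\min(2g^+/A,1)$. Then $\Phi\ge0$, $\Phi(0)=0$, and $\Phi$ is $C$-Lipschitz on $\mathbb R_+^{K+1}$.

**Lemma 7.** If the guard of an instruction holds at $y$, then $\mathbb E\Phi(y+\Delta)-\Phi(y)\le\delta/A$. If the instruction is WORK and some $G_k(y)\ge A/2$, then this difference is at most $-\delta/4$.

*Proof.* For WORK and DROP, $y_0=0$ before and after. Since $0\in Y_k$ for all $k$, we have $G_k=y_{k-1}-\delta y_k$. DROP$_j$ lowers $G_{j+1}$, keeps $G_j\le0$ if $j\ge4$, and changes no other $G_k$. When $\beta=1$, WORK lowers every $G_k$ by at least $1/2$. If $G_k\ge A/2$, this lowers $\psi(G_k)$ by at least $1/4$.

Now consider OUT$_\ell$ or IN$_\ell$. Before and after, $y_{\ell-3}=0$. Since $\ell-3\in Y_j$ for all $j>\ell$, we have $y^{(j)}=y$ for $j\ge\ell$. Moreover, $\Pi_\ell$ is invariant under shifts along $v_\ell$, and $\ell-1\notin Y_j$ for $j\le\ell$. So for $j<\ell$, the vector $y^{(j)}$ is unchanged by OUT$_\ell$ and is increased by $\beta e_{\ell-1}$ under IN$_\ell$.

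It follows that IN$_\ell$ changes $G_\ell$ by $\beta-\delta$, changes $G_{\ell-1}$ (if defined) by $-\delta\beta$, and changes no other $G_k$. The first change has mean zero and variance at most $\delta$. Since $\psi'$ is $(2/A)$-Lipschitz, the expected increase of $\Phi$ is at most $\delta/A$.

OUT$_\ell$ changes only $G_\ell$. Before and after, coordinates $\ell-1$ and $\ell-3$ of $y^{(\ell-1)}$ vanish. Thus $y^{(\ell-2)}=y^{(\ell-1)}$, by definition if $\ell=4$ and because $\ell-3\in Y_{\ell-1}$ otherwise. So $G_\ell=-\delta y_\ell\le0$ throughout, and $\Phi$ is unchanged. $\blacksquare$

### B. The Network

There is a controllable source and a destination. The $d=K+3$ uncontrollable nodes are the counters $0,\dots,K$, a *register* numbered $K+1$, and a *meter*. They carry only flow 1.

Let $u_i=4(A+1)^i$ and $H=u_{K+2}$. Write the content of node $i\le K+1$ as $u_iy_i$, where $y_i$ need not be an integer. This node offers $Au_i$ packets to the meter in each slot. It therefore sends $u_i$ times its *reading* $\min(y_i,A)$. The meter offers either $H$ packets to the destination or $2H$ packets to the source, with equal probability.

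In each slot, the source receives $\lambda$ packets of flow 1 and a Bernoulli($\rho$) packet of flow 2. The event $\omega_t$ also contains the coin $\beta_t$. The source chooses an instruction number $o$ for the next slot, and *claimed readings* $r\in\{0,\dots,A\}^{K+2}$. The claim $r_{K+1}$ must be the number of an instruction whose guard holds at $(r_0,\dots,r_K)$. Let $\Delta$ be the effect of that instruction under $\beta_t$. The source offers at most:

- $u_i(r_i+\Delta_i)$ packets to counter $i$, and $u_{K+1}o$ packets to the register;
- $H-\sum_iu_ir_i$ packets to the meter;
- $\lambda-(I+H)/4$ packets of flow 1 directly to the destination, where $I$ is the sum of the rates above;
- one packet of flow 2 directly to the destination, if the claimed instruction is WORK.

All these rates are nonnegative integers if $\lambda$ is a large enough integer constant.

Finally, with probability $\chi$ a slot is instead a *clearing* slot. Then there are no arrivals, and each queue can only send one packet straight to its destination. The components of $\omega_t$ are independent. Only its law depends on $\delta$ and $\chi$.

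**Lemma 8.** Fix a policy and a horizon $T$, and put $\sigma=\chi+(1+\mathbb E\|Q(T)\|)/T$. If $\sigma\le c_0\delta$ for a sufficiently small constant $c_0$, then
$$\frac1T\sum_{t<T}\mathbb E\|Q(t)\|\ge c\,\delta^{-(d-6)}.$$

*Proof.* Attribute each non-clearing action to a choice $(r,o)$ that dominates it. Define shortfalls and $\#[\cdot]$ as in Lemma 6.

Suppose that in a non-clearing slot the meter holds $z$ packets, delivers $G$ and returns $B$. Then $G=\frac14(G+B)+\frac14(3G-B)$, and
$$\tfrac14\mathbb E[3G-B]=\tfrac18\big(3\min(z,H)-\min(z,2H)\big)\le\tfrac H4-\tfrac18\mathbf 1[z\ne H].\tag{10}$$
The direct flow-1 rate plus $I/4$ equals $\lambda-H/4$. The meter cannot send more than the source has injected. Hence the expected number of flow-1 deliveries is at most
$$\lambda T-\tfrac14\#[\text{shortfall}]-\tfrac18\#[z\ne H]+C\chi T.$$
The expected arrivals are $\lambda(1-\chi)T$, so both counts are at most $C\sigma T$.

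Call slot $t$ *bad* if it is a clearing slot, has a shortfall, has a non-integer reading, or has $z(t)\ne H$ or $z(t+1)\ne H$. In a slot with neither clearing nor shortfall, an integer $y_i$ stays an integer. In such a slot, a node with a non-integer reading is emptied and refilled to an integer value. So between consecutive clearings or shortfalls, each node has at most one non-integer reading. Therefore $\#[\text{bad}]\le C\sigma T$.

In a slot that is not bad, the meter is emptied, and
$$H=z(t+1)=H+\sum_iu_i\big(\min(y_i,A)-r_i\big).$$
By uniqueness of base-$(A+1)$ expansions, all claims are true. Hence the counters execute the instruction held in the register, and its guard holds.

Call a slot *ready* if the register holds an instruction whose guard holds. Readiness and the instruction are determined before $\beta_t$ is drawn. In every slot,
$$\Phi(y(t+1))-\Phi(y(t))\le\mathbf 1[\text{ready}]\big(\Phi(y(t)+\Delta)-\Phi(y(t))\big)+C\,\mathbf 1[\text{bad}],$$
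where $\Delta$ is now the effect of the register's instruction. Summing and applying Lemma 7,
$$\#[\text{ready for WORK, some }G_k\ge A/2]\le4T/A+C\sigma T/\delta=\rho T/8+C\sigma T/\delta.$$

Outside bad slots, flow 2 is served only in slots that are ready for WORK. So $\#[\text{ready for WORK}]\ge\rho T-C\sigma T$. If $c_0$ is small, at least $\rho T/2$ slots in expectation are ready for WORK and have all $G_k<A/2$.

In such a slot, $y_{k-1}\ge A$ and $y_{k-1}-\delta y_k<A/2$ for $4\le k\le K$. Thus $y_k\ge y_{k-1}/(2\delta)$, and $y_K\ge A(2\delta)^{-(K-3)}$. Since $K-3=d-6$, the lemma follows. $\blacksquare$

**Lemma 9.** The network is stabilizable if $\chi=0$, and has slack $\chi/n$ if $0<\chi<1$.

*Proof.* Let $\chi=0$, and first replace $\beta$ by its mean. For a large integer $N$, put $b_k=Nq^{k-3}$ and $a_k=(k-2)b_k$. Then $\delta a_k=a_{k-1}+b_{k-1}$.

Routine $R_3$ executes WORK $N$ times. For $k\ge4$, routine $R_k$ does the following:

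1. Execute OUT$_k$ $a_k$ times, then IN$_k$ $a_k$ times.
2. Call $R_{k-1}$ $q$ times.
3. Execute DROP$_{k-1}$ $a_{k-1}$ times.

Suppose $R_k$ starts with $y_0=\dots=y_{k-1}=0$ and $y_k\ge a_k$. We claim that it passes all zero tests, returns these lower counters to zero, and executes WORK $b_k$ times. Indeed, step 1 leaves $y_{k-1}=a_{k-1}+b_{k-1}$ and restores all other counters. By induction, step 2 lowers $y_{k-1}$ by $q\delta b_{k-1}=b_{k-1}$, so each call starts with $y_{k-1}\ge a_{k-1}$. Step 3 removes the rest.

Thus $R_K$ is a closed cycle through $a_Ke_K$ on which all counters are nonnegative. The durations $\tau_k$ satisfy $\tau_3=b_3$ and $\tau_k/b_k\le\tau_{k-1}/b_{k-1}+3(k-2)$. Hence $b_K/\tau_K\ge1/(2K^2)=\rho$.

The cycle consists of runs of a single instruction, and the number of runs does not depend on $N$. We turn it into a tour by resetting the uncontrollable nodes before each run. The counters receive their nominal values, plus $\lceil N^{2/3}\rceil$ for each counter that the instruction does not test for zero. The register receives the instruction, and the meter receives $H$ packets. Each source queue starts with $M\tau_K$ packets, and the source makes true claims.

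With probability tending to one as $N\to\infty$, all guards hold and these resets move $o(N)$ packets. If a guard fails, the source idles, and the total reset cost is $O(N)$. While the meter holds $H$ packets, (10) is an equality. The flow-1 source backlog plus $3/4$ of the uncontrollable backlog then has zero drift, so the source backlog changes by $o(N)$ over the tour. Flow 2 is served at least as fast as it arrives. The loss is $o(N)$, and Lemma 5 applies.

For $\chi>0$, add arrivals of rate $\chi/n$ to each queue. Run a stabilizing policy for $\chi=0$ on a shadow that has no added arrivals and is frozen in clearing slots. In those slots, let every nonempty real queue send a packet. By Lemma 1, $\|(Q-X)^+\|$ grows only through the added arrivals. When it is positive, a clearing slot removes at least one unit. It is therefore dominated by a single queue with arrival and service rates both equal to $\chi$, and its mean is $O(\sqrt t)$. $\blacksquare$

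### C. Choice of Parameters

For the first claim of Theorem 3, take $\chi=0$ and $q=\lceil T^{1/(d-5)}\rceil$. The network is stabilizable by Lemma 9. By Lemma 8, either $1+\mathbb E\|Q(T)\|>c_0\delta T$ or $P(T)\ge c\delta^{-(d-6)}$. Since $P(T)\ge1$, both cases give $P(T)\ge cT^{(d-6)/(d-5)}$.

For the second claim, take $\chi=n\varepsilon$ and $q=\lfloor c_0/(2\chi)\rfloor$. The network has slack $\varepsilon$ by Lemma 9. If $\overline Q<\infty$, then $\sigma\to\chi\le c_0\delta/2$ along a subsequence of horizons. Lemma 8 gives $\overline Q\ge c\,\varepsilon^{-(d-6)}$. $\blacksquare$
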